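\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol}

\title{\bf The limits of adaptive subspace variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Subspace (AdaSub) method of Staerk, Kateri and Ntzoufras searches for the best regression model by solving random sub-problems and adapting the probability with which each variable is drawn. These probabilities are known to converge under the ordered importance property. We ask what they can do in its absence, and show that they need not converge at all. Every compact connected subset of $[0,1]^m$ is, up to an arbitrarily small error, the almost sure set of accumulation points of $m$ of the probabilities, and no other sets can occur. The examples are correctly specified Gaussian linear models with nearly uncorrelated covariates. They work for the BIC and the EBIC and for all values of the tuning parameters. We also give a necessary and sufficient condition for AdaSub to approach a given model at a polynomial rate with positive probability, and we determine the law of the random limit for two variables that are useful only together.
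\end{abstract}

\section{Introduction}

When a regression problem has many candidate variables, the model that optimizes an information criterion cannot be found by enumeration, and randomized search is a common substitute. The reported model then depends on the run as well as on the data. One hopes that this extra dependence disappears when the run is long enough.

We examine this hope for the linear model
\begin{equation}\label{eq:lm}
Y_i=\mu+\sum_{j=1}^p\beta_jX_{i,j}+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with independent $N(0,\sigma^2)$ errors, and for the Adaptive Subspace (AdaSub) method of \citet{SKN21}. AdaSub repeatedly draws a set of variables and computes the best model within it. Each variable is drawn with a probability equal to a smoothed version of its past success rate. The variables whose probabilities exceed a threshold at the end form the thresholded model.

Our main result is that these probabilities can wander forever through an essentially arbitrary connected set, although the data and the criterion never change. For any $m$, there are regression problems in which the thresholded model almost surely reports every one of the $2^m$ combinations of $m$ given variables infinitely often.

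Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:method} recalls the method. The results and the ideas behind them are given in Section~\ref{sec:limiting}. Section~\ref{sec:examples} contains two small examples and Section~\ref{sec:discussion} a discussion. The proofs are in the appendix.

\section{Background and motivation}\label{sec:background}

\citet{SKN21} prove that AdaSub converges almost surely to the optimal model if the variables of that model can be learned one after another. They call this the ordered importance property (OIP); see also \citet{Staerk18}. They extend the result to a slightly weaker condition and to partial learning paths, and they show that the probability of drawing a variable converges whenever its conditional success probability does. For problems without OIP they recommend the thresholded model, which has fewer false positives in their simulations. Their theory makes no statement about the variables that a learning path leaves undecided.

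The theory of related methods also concerns conditions for success. Iterative random subspace screening is analysed under a stepwise detection condition \citep{TF21}, and the adaptive minipatch method of \citet{LZ26} under conditions on the signal strength and the accuracy of the base learners. The proposal probabilities of the Metropolized variant of AdaSub do converge \citep{SKN24}, but that algorithm has an acceptance step and targets a posterior distribution. To our knowledge, the following question has not been studied.
\begin{center}
\emph{Do the selection probabilities of AdaSub always converge,\\
and if not, what can their limit set be?}
\end{center}

There is a reason to expect convergence. Every decision of AdaSub maximizes the same criterion, and a deterministic search that only accepts improvements cannot cycle. On the other hand, some reinforced processes follow limit cycles \citep{Ben97,Pem07}. Those examples do not settle the question, since the drift of AdaSub cannot be chosen freely. It has to come from a single ranking of the models, and that ranking has to come from least squares.

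Our construction uses several classical ideas: the urns of P\'olya and Friedman \citep{Fre65,Pem07}, the extraction of a fair coin from a biased one \citep{vN51}, the three-stage inhibitory loop known as the repressilator \citep{EL00}, and the ODE method of stochastic approximation \citep{Ben99}. It also uses the principle that noise prevents convergence to unstable equilibria \citep{Pem90}. The version of this principle in \citet[Theorem~2.2.4]{RT23} assumes a square-summable perturbation of the drift, which is not available here, so we give a direct proof for our process.

\section{The Adaptive Subspace method}\label{sec:method}

\subsection{Notation and assumptions}

Let $\cP=\{1,\dots,p\}$ and $S_0=\{j:\beta_j\ne0\}$. A criterion $C$ assigns a real number to every model $S\subseteq\cP$ with $|S|<n-2$. As in \citet{SKN21}, we assume that each $V\subseteq\cP$ contains a unique model $f_C(V)$ maximizing $C$, and we put $S^*=f_C(\cP)$. Clearly
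\begin{equation}\label{eq:iia}
f_C(V)\subseteq V'\subseteq V\quad\Longrightarrow\quad f_C(V')=f_C(V).
\end{equation}
OIP says that $S^*$ can be listed as $k_1,k_2,\dots$ so that $k_i\in f_C(V)$ whenever $V\supseteq\{k_1,\dots,k_i\}$.

Whenever a regression model is specified, the criterion is
\begin{equation}\label{eq:crit}
C(S)=-n\log\big(\mathrm{RSS}(S)/n\big)-\lambda_n|S|,
\qquad \lambda_n\to\infty,\quad \lambda_n/n\to0,
\end{equation}
where RSS is the residual sum of squares. For fixed $p$ this covers the BIC and the EBIC of \citet{CC08}.

\subsection{The algorithm}

AdaSub has two tuning parameters, the initial search size $q\in(0,p)$ and the learning rate $K>0$. In iteration $t\ge1$ it puts each $j\in\cP$ into a set $V^{(t)}$, independently and with probability $r_j^{(t-1)}$, and computes $S^{(t)}=f_C(V^{(t)})$. The selection probabilities are
\[
r_j^{(t)}=\frac{q+K\sum_{i=1}^t1_{S^{(i)}}(j)}{p+K\sum_{i=1}^t1_{V^{(i)}}(j)},\qquad t\ge0.
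\]
After $T$ iterations the thresholded model is $\hat S_\rho=\{j:r_j^{(T)}>\rho\}$. We say that AdaSub converges to a model $S$ if $r^{(t)}$ tends to the indicator vector $1_S$. Probability statements about AdaSub refer to its own randomness, with the data held fixed.

\section{Limiting properties of AdaSub without OIP}\label{sec:limiting}

Let $\mathcal L_m$ be the set of accumulation points of $(r_1^{(t)},\dots,r_m^{(t)})$. Every variable is drawn infinitely often, so the increments of this sequence tend to zero. Hence $\mathcal L_m$ is almost surely non-empty, compact and connected. The main theorem is a converse. It concerns coefficients of the order at which the criterion decides between inclusion and exclusion.

\begin{definition}\label{def:local}
Let $\Sigma$ be a positive definite $p\times p$ correlation matrix and let $\beta^0\in\R^p$. The \emph{local model} $(\Sigma,\beta^0)$ is model \eqref{eq:lm} with independent $N_p(0,\Sigma)$ rows of the design, $\sigma=1$ and $\beta=\sqrt{\lambda_n/n}\,\beta^0$. A property of AdaSub \emph{holds in the local model} if, with probability tending to one as $n\to\infty$, the data are such that for every $q$ and $K$ the property holds almost surely.
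\end{definition}

\begin{theorem}\label{thm:main}
Let $\eps>0$. The local models in both of the following statements can be chosen with all eigenvalues of $\Sigma$ in $[1-\eps,1+\eps]$.
\begin{enumerate}
\item[(a)] There is a local model with $p=216$ in which $r^{(t)}$ does not converge.
\item[(b)] For every $m\ge1$ and every non-empty compact connected set $\Gamma\subseteq[0,1]^m$, there is a local model in which the Hausdorff distance between $\mathcal L_m$ and $\Gamma$, in the maximum norm, is at most $\eps$.
\end{enumerate}
\end{theorem}

The error in (b) cannot be removed, because there are only countably many maps $f_C$. The choice $\Gamma=[0,1]^m$ gives the following.

\begin{corollary}\label{cor:all}
For every $m\ge1$ and $\eps>0$ there is a local model in which, for every $\rho\in(\eps,1-\eps)$, every subset of $\{1,\dots,m\}$ equals $\hat S_\rho\cap\{1,\dots,m\}$ for infinitely many $T$.
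\end{corollary}

The construction starts from the simplest failure of OIP, which can be solved exactly.

\begin{theorem}\label{thm:pair}
Let $j\neq k$, and suppose that for all $V\subseteq\cP$,
\[
j\in f_C(V)\iff k\in f_C(V)\iff\{j,k\}\subseteq V.
\]
Then $r_j^{(t)}$ and $r_k^{(t)}$ converge almost surely to the common limit
\[
\frac{2\xi}{1+\xi},\qquad \xi\sim\mathrm{Beta}\Big(\frac qK,\frac{2(p-q)}K\Big).
\]
\end{theorem}

We outline how this leads to Theorem~\ref{thm:main}. Near an orthogonal design, criterion \eqref{eq:crit} can imitate any quadratic function of the inclusion indicators. A pair as in Theorem~\ref{thm:pair} is a permanent source of randomness, but its bias is random and depends on $q$ and $K$. Four further variables turn it into a ``coin'' whose limiting bias is deterministic.

Three such coins control three groups of variables. The interactions in a quadratic criterion are symmetric, but the coins decide in each iteration which group may react to which. On average, the first group then inhibits the second, the second the third, and the third the first. This loop has exactly one equilibrium, which is unstable. Making the coins rarely successful slows the loop down while its amplitude stays bounded below. A final layer of variables translates this slow signal into a tour of $\Gamma$.

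We next describe the models to which AdaSub can converge.

\begin{definition}
A model $S$ is \emph{locally optimal} if $f_C(S\cup\{j\})=S$ for all $j\in\cP$. In that case, let $G_S$ be the graph on $\cP$ in which distinct $j,k$ are adjacent if either
\begin{enumerate}
\item[(i)] $j,k\notin S$ and $f_C(S\cup\{j,k\})\ne S$, or
\item[(ii)] $j,k\in S$ and $f_C(S\setminus\{j\})=f_C(S\setminus\{k\})$.
\end{enumerate}
\end{definition}

Thus an edge joins two variables that enter the model together or leave it together.

\begin{theorem}\label{thm:models}
Let $C$, $q$ and $K$ be arbitrary, and let $E_S$ be the event that AdaSub converges to $S$. If $S$ is not locally optimal, then $P(E_S)=0$. Otherwise the following hold.
\begin{enumerate}
\item[(a)] If $G_S$ has no edge, then $P(E_S)>0$, and $\|r^{(t)}-1_S\|=O(t^{-1/2})$ almost surely on $E_S$.
\item[(b)] If $G_S$ has an edge, then $\|r^{(t)}-1_S\|=t^{-o(1)}$ almost surely on $E_S$.
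\item[(c)] If two edges of $G_S$ share a vertex, then $P(E_S)=0$.
\end{enumerate}
In particular, convergence to $S$ at a polynomial rate has positive probability if and only if $S$ is locally optimal and $G_S$ has no edge.
\end{theorem}

This condition does not involve $q$ or $K$. It can be checked by solving $O(p^2)$ sub-problems with at most $|S|+2$ variables each. Under OIP the graph $G_{S^*}$ has no edge, since $k_i\in f_C(S^*\setminus\{k_l\})$ for $i<l$. So part (a) also supplies a rate in the convergence theorem of \citet{SKN21}.

For fixed coefficients we obtain a positive statement that needs no faithfulness assumption.

\begin{corollary}\label{cor:fixed}
Let $p$ and $\beta$ be fixed, and let the rows of the design be independent $N_p(0,\Sigma)$ vectors with $\Sigma$ positive definite. With probability tending to one as $n\to\infty$, the data are such that $P(E_{S_0})>0$ and $P(E_S)=0$ for all $S\ne S_0$.
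\end{corollary}

\section{Illustrative examples}\label{sec:examples}

Consider a local model in which all correlations equal $-0.3$ and all entries of $\Sigma\beta^0$ equal $z$. By \eqref{eq:limitcrit} in the appendix, for a model $S$ of size $k$,
\[
\frac{C(S)-C(\emptyset)}{\lambda_n}\longrightarrow\frac{kz^2}{1-0.3(k-1)}-k\qquad\text{in probability}.
\]

\begin{example}
For $p=2$ and $z^2=0.8$, the limits for $k=1,2$ are $-1/5$ and $2/7$. So Theorem~\ref{thm:pair} applies, and independent runs on the same data have different limits. In general, a pair as in that theorem belongs to $S^*$. Yet by Markov's inequality, the limiting probability that $\hat S_\rho$ contains it is at most $(2-\rho)q/(\rho(2p-q))$. For $p=1000$, $q=10$ and $\rho=0.9$ this is below $0.007$, however much the pair improves the criterion.
\end{example}

\begin{example}
For $p=3$ and $z^2=0.6$, the limits for $k=1,2,3$ are $-2/5$, $-2/7$ and $3/2$. With probability tending to one, $S^*=S_0=\cP$ and $f_C(V)=\emptyset$ for all $V\ne\cP$. The graph $G_{S^*}$ is a triangle, so AdaSub converges to the optimal model with probability zero, even if it finds that model in its first iteration. The graph $G_\emptyset$ has no edge, so convergence to the empty model has positive probability.
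\end{example}

\section{Discussion}\label{sec:discussion}

Without a condition such as OIP, the thresholded model of AdaSub need not settle. Longer runs, other tuning parameters and weak correlations between the covariates do not change this. A general stability theorem therefore has to restrict the signal as well as the design.

These are worst-case results about infinite runs. The models in Theorem~\ref{thm:main} are constructed for the purpose, $n$ is large compared with $p$, and the oscillation takes place on the time scale $\log t$. We make no claim about its frequency in applications, and there is no conflict with the theorems or simulations of \citet{SKN21}. The best sampled model, which is the other output of AdaSub, improves only finitely often and is not subject to this oscillation.

Two questions remain open. If $G_S$ is a non-empty matching, Theorem~\ref{thm:models} excludes polynomial rates but does not decide whether slower convergence occurs. We also do not know whether $P(E_{S_0})=1$ in Corollary~\ref{cor:fixed}.

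\appendix
\section{Appendix}

Section~\ref{app:prelim} collects two general estimates. Theorem~\ref{thm:models} and Corollary~\ref{cor:fixed} are proved in Section~\ref{app:models}, and Theorem~\ref{thm:pair} in Section~\ref{app:pairs}. Sections~\ref{app:build} to~\ref{app:readout} prove Theorem~\ref{thm:main} and do not use Section~\ref{app:models}.

\subsection{Theoretical preliminaries}\label{app:prelim}

Put $a=q/K$ and $b=(p-q)/K$. All arguments below hold for arbitrary $a,b>0$. Let
\[
A_j^{(t)}=a+\sum_{i\le t}1_{S^{(i)}}(j),\qquad
B_j^{(t)}=b+\sum_{i\le t}1_{V^{(i)}\setminus S^{(i)}}(j),\qquad
N_j^{(t)}=A_j^{(t)}+B_j^{(t)},
\]
so that $r_j=A_j/N_j$. We omit the time index when possible and write $\Delta$ for the increment from $t$ to $t+1$. With $\cF^{(t)}=\sigma(V^{(1)},\dots,V^{(t)})$, define
\[
\pi_j^{(t)}=P\big(j\in f_C(V^{(t+1)}\cup\{j\})\,\big|\,\cF^{(t)}\big),\qquad
s_j=r_j\pi_j,\qquad g_j=r_j/N_j.
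\]
Given $\cF^{(t)}$, the counters $A_j$, $B_j$ and $N_j$ increase by one with probabilities $s_j$, $r_j-s_j$ and $r_j$.

\begin{lemma}\label{lem:log}
Let $U$ be one of the counters and $\mu^{(t)}=E[\Delta U^{(t)}\mid\cF^{(t)}]$. Then
\[
R^{(t)}=\log U^{(t)}-\sum_{i<t}\mu^{(i)}/U^{(i)}
\]
converges almost surely. Moreover, $E[\sup_{t\ge t_0}|R^{(t)}-R^{(t_0)}|^2\mid\cF^{(t_0)}]$ is bounded by a constant depending only on $a$ and $b$.
\end{lemma}

\begin{proof}
On every path, $\sum_t\Delta U/U^2\le\zeta:=\sum_{i\ge0}(\min(a,b)+i)^{-2}$. Write
\[
\Delta R=\frac{\Delta U-\mu}{U}+\Delta U\Big(\log\big(1+\tfrac1U\big)-\tfrac1U\Big).
\]
The first terms are martingale differences whose variances, given $\cF^{(t_0)}$, sum over $t\ge t_0$ to at most $\zeta$. The absolute values of the second terms sum to at most $\zeta/2$. Martingale convergence and Doob's inequality give the claims.
\end{proof}

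For $U=N_j$ the lemma gives $\log N_j^{(t)}=\sum_{i<t}g_j^{(i)}+O(1)$. Since $g_j\ge a/N_j^2$, it follows that $N_j\to\infty$. Part (b) of the next lemma is a quantitative form of the result of \citet{SKN21} that $r_j$ converges if $\pi_j$ does.

\begin{lemma}\label{lem:avg}
The following hold almost surely.
\begin{enumerate}
\item[(a)] $(N_j^{(t)})^2\sim2\sum_{i<t}A_j^{(i)}$, and $\liminf_t t\,g_j^{(t)}\ge1/2$.
\item[(b)] There is a sequence $\delta_t\to0$ such that, for all $1\le t<t'$ and every interval $J$ containing $\pi_j^{(t)},\dots,\pi_j^{(t'-1)}$,
\[
\operatorname{dist}(r_j^{(t')},J)\le(t/t')^{1/3}+\delta_t .
\]
In particular, $\liminf\pi_j\le\liminf r_j\le\limsup r_j\le\limsup\pi_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$.

(a) The martingale $\sum(\Delta N-r)/N$ converges. Kronecker's lemma with weights $N^2$ gives $\sum_{i<t}(N^{(i)}\Delta N^{(i)}-A^{(i)})=o((N^{(t)})^2)$. Also $\sum_{i<t}N^{(i)}\Delta N^{(i)}\sim(N^{(t)})^2/2$, which proves the first claim. The second follows because $A$ is non-decreasing and $g=A/N^2$.

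(b) We have
\[
\Delta r=\frac{\Delta A-r\Delta N}{N+1}=\tilde g\,(\pi-r)+\Delta M,\qquad \tilde g=\frac r{N+1}\in(0,1),
\]
with a martingale $M$. It converges, as $\sum(\Delta r)^2\le\zeta$. The sequence $\hat r^{(t)}=r^{(t)}+M^{(\infty)}-M^{(t)}$ satisfies
\[
\hat r^{(t+1)}=(1-\tilde g^{(t)})\hat r^{(t)}+\tilde g^{(t)}\big(\pi^{(t)}+M^{(\infty)}-M^{(t)}\big).
\]
Hence, up to an error of at most $2\sup_{i\ge t}|M^{(\infty)}-M^{(i)}|$, the value $r^{(t')}$ is a convex combination of $r^{(t)},\pi^{(t)},\dots,\pi^{(t'-1)}$. By (a), $\tilde g^{(i)}\ge1/(3i)$ for large $i$. So for large $t$ the weight $\prod_{t\le i<t'}(1-\tilde g^{(i)})$ of $r^{(t)}$ is at most $(t/t')^{1/3}$.
\end{proof}

\subsection{Convergence to a model}\label{app:models}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Put $d_j=|r_j-1_S(j)|$, $w_j=|\pi_j-1_S(j)|$ and $\|d\|=\sum_jd_j$. Let $V$ be the next sampled set. Then $w_j$ is the conditional probability that $f_C(V\cup\{j\})$ and $S$ disagree at $j$. Call $k\ne j$ a \emph{deviation} if $V$ and $S$ disagree at $k$. Deviations occur independently, with probabilities $d_k$.

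If $S$ is not locally optimal, then by \eqref{eq:iia} there is a $j$ at which $f_C(S\cup\{j\})$ and $S$ disagree. On $E_S$ we would have $w_j\to1$ and $d_j\to0$, contrary to Lemma~\ref{lem:avg}(b). From now on let $S$ be locally optimal.

Apply Lemma~\ref{lem:log} to $N_j$, and to $A_j$ if $j\notin S$ or $B_j$ if $j\in S$. Subtraction gives
\begin{equation}\label{eq:logd}
\Delta\log d_j=g_j\Big(\frac{w_j}{d_j}-1\Big)+\Delta R_j,
\end{equation}
where $R_j$ converges almost surely and satisfies a maximal bound as in that lemma.

\emph{Parts (b) and (c).} If $k$ is adjacent to $j$ and is the only deviation, then there is a disagreement at $j$. For an edge of type (i), this holds because otherwise \eqref{eq:iia} gives $f_C(S\cup\{j,k\})=f_C(S\cup\{k\})=S$. For type (ii), it holds because $f_C(S\setminus\{k\})=f_C(S\setminus\{j\})$ does not contain $j$. Therefore
\[
w_j\ge(1-\|d\|)\sum_{k\sim j}d_k .
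\]
In (b), let $H$ be an edge, with weights $v=(1,1)$ and $\varrho=1$. In (c), let $H$ be a path on three vertices, with $v=(1,\sqrt2,1)$ and $\varrho=\sqrt2$. In both cases the weights of the neighbours of $j$ in $H$ sum to $\varrho v_j$. For $j\in H$ put
\[
\ell_j=\log(d_j/v_j)+R_j^{(\infty)}-R_j,\qquad \ell=\min_{j\in H}\ell_j .
\]
Fix $\theta\in(0,\varrho)$. On $E_S$, for all large $t$,
\[
w_j/d_j\ge\theta\exp(\ell-\ell_j)\ge\theta(1+\ell-\ell_j)\qquad\text{and}\qquad\theta g_j\le1 .
\]
By \eqref{eq:logd},
\[
\ell_j^{(t+1)}-\ell^{(t)}\ge(1-\theta g_j)(\ell_j-\ell)+(\theta-1)g_j\ge(\theta-1)g_j .
\]
In (c), take $\theta=1$. Then $\ell$ is eventually non-decreasing, which contradicts $d\to0$. In (b), we use $\sum_{i<t}g_j^{(i)}\le\log t+O(1)$ and obtain $\ell^{(t)}\ge-2(1-\theta)\log t-O(1)$ for every $\theta<1$. This proves (b).

\emph{Part (a).} Number the variables so that those in $S$ come first, in non-decreasing order of $C(f_C(S\setminus\{k\}))$. Since $G_S$ has no edge, there is no disagreement at $j$ if there is no deviation, or a single deviation outside $S$. Suppose that $j,k\in S$ are distinct and $j\notin f_C(S\setminus\{k\})$. Then $f_C(S\setminus\{k\})$ is a subset of $S\setminus\{j\}$ different from $f_C(S\setminus\{j\})$. So it has a smaller criterion value, and $k<j$. Consequently, for all $j$,
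\begin{equation}\label{eq:tri}
w_j\le\sum_{k\in S,\,k<j}d_k+\|d\|^2 .
\end{equation}

We claim that for each $c>0$ there are $\delta,c'>0$ with the following pathwise property. Let $\kappa\in[0,1/2]$ and $t_0\ge1$. If $\|d^{(t_0)}\|\le\delta$, and if $|R_j^{(t)}-R_j^{(t_0)}|\le c$ and $0.9\,t\,g_j^{(t)}\ge\kappa$ for all $j$ and all $t\ge t_0$, then
\begin{equation}\label{eq:claim}
\|d^{(t)}\|\le c'\,\|d^{(t_0)}\|\,(t_0/t)^\kappa\qquad(t\ge t_0).
\end{equation}
To see this, let $D=1+20e^{2c+1}$ and $c'=e^cpD^p$, and now put
\[
\ell_j=\log(d_j/D^j)-R_j+R_j^{(t_0)}+\kappa\log(t/t_0),\qquad\ell=\max_j\ell_j .
\]
We show by induction that $\ell$ is non-increasing. If this holds up to time $t$, then \eqref{eq:claim} holds at time $t$. Since $g_j/d_j\le1/\min(a,b)$, relations \eqref{eq:logd} and \eqref{eq:tri} give $\Delta\ell_j\le1$ for all $j$, provided that $\delta$ is small. If $\ell_j>\ell-1$, then $d_k/d_j\le e^{2c+1}D^{k-j}$ for all $k$. For small $\delta$ this gives
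\[
\frac{w_j}{d_j}\le e^{2c+1}\Big(\frac1{D-1}+pD^p\|d\|\Big)\le0.1,
\]
and hence $\Delta\ell_j\le-0.9g_j+\kappa/t\le0$. This proves the claim.

With positive probability, the first $t_0=pM$ sampled sets are $S\cup\{1\},\dots,S\cup\{p\}$, each repeated $M$ times. Then $d_j^{(t_0)}\le(a+b)/M$. By Lemma~\ref{lem:log}, there is a $c$ independent of $M$ such that the bound on the $R_j$ holds with conditional probability at least $1/2$. On this event, \eqref{eq:claim} with $\kappa=0$ shows that $\bar d_j=\limsup_t d_j^{(t)}$ satisfies $\|\bar d\|<2^{-p}$ if $M$ is large. By Lemma~\ref{lem:avg}(b) and \eqref{eq:tri}, $\bar d_j\le\sum_{k<j}\bar d_k+\|\bar d\|^2$. Hence $\|\bar d\|\le2^p\|\bar d\|^2$, so $\bar d=0$. This proves $P(E_S)>0$.

Almost surely on $E_S$, the claim applies with $\kappa=2/5$ and large $t_0$, by Lemma~\ref{lem:avg}(a). So $\|d\|=O(t^{-2/5})$. By \citet{DF65}, the number of occurrences of adapted events up to time $t$ is almost surely $O(1+\Sigma_t)$, where $\Sigma_t$ is the sum of their conditional probabilities. For $k\in S$ this gives $B_k^{(t)}=O(1+\sum_{i<t}w_k^{(i)})$, while $N_k^{(t)}\sim t$. Induction on $k$ in \eqref{eq:tri} yields $d_k=O(t^{-4/5})$ for $k\in S$. For $j\notin S$ we then have $s_j=d_jw_j=O(t^{-6/5})$, so $A_j$ is eventually constant. Lemma~\ref{lem:avg}(a) gives $r_j^{(t)}\sim(A_j^{(\infty)}/(2t))^{1/2}$.
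\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For every $V$, the regression of $Y$ on $X_V$ is a correctly specified Gaussian linear model, and criterion \eqref{eq:crit} is consistent for it \citep[e.g.][]{Nis88}. So, with probability tending to one, $f_C(V)$ is the support of the population regression of $Y$ on $X_V$ for all $V$. Assume this event. If $f_C(V)=f_C(V')=S$, then the population residual of $Y$ on $X_S$ is uncorrelated with $X_{V\cup V'}$, so $f_C(V\cup V')=S$. Thus the only locally optimal model is $f_C(\cP)=S_0$. Its graph has no edge of type (i). An edge $\{j,k\}$ of type (ii) would give $S_0=f_C(S_0)=f_C(S_0\setminus\{j\})$, which is impossible. Now apply Theorem~\ref{thm:models}.
\end{proof}

\subsection{Pairs of variables}\label{app:pairs}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Here $A_j=A_k=:A$, and $(A,B_j,B_k)$ is a Markov chain. The probabilities of drawing both variables, only $j$, and only $k$ are proportional to $A^2$, $AB_k$ and $AB_j$. So at each of its infinitely many jumps, the chain increases $A$, $B_j$ or $B_k$ with probabilities proportional to $A$, $B_k$ and $B_j$, respectively. It follows that $(A,B_j+B_k)$ is a P\'olya urn started from $(a,2b)$, and $A/(A+B_j+B_k)\to\xi\sim\mathrm{Beta}(a,2b)$ almost surely.

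In particular $B_j+B_k\to\infty$. Observed at its own jumps, $(B_j,B_k)$ is a Friedman urn. The integer $|B_j-B_k|$ starts at zero and moves by $\pm1$, and when it is non-zero it increases with probability less than $1/2$. It can therefore be coupled to stay below a reflected simple random walk, which gives $B_j/B_k\to1$. Hence both selection probabilities tend to $\xi/(\xi+(1-\xi)/2)$.
\end{proof}

\begin{lemma}\label{lem:control}
Suppose that two variables $j,j'$ satisfy
\begin{equation}\label{eq:control}
\pi_j=r_{j'}+\alpha_+(1-r_{j'})-\alpha_-r_{j'}
\end{equation}
and the same equation with $j,j'$ exchanged, for non-negative sequences $\alpha_\pm$ with $\alpha_++\alpha_-\le1$. Write $\underline\alpha_\pm$ and $\overline\alpha_\pm$ for their lower and upper limits. Almost surely on $\{\underline\alpha_->0\}$, all accumulation points of $r_j$ and $r_{j'}$ lie in
\[
\Big[\frac{\underline\alpha_+}{\underline\alpha_++\overline\alpha_-},\
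\frac{\overline\alpha_+}{\overline\alpha_++\underline\alpha_-}\Big].
\]
\end{lemma}

\begin{proof}
Let $u=\max(\limsup r_j,\limsup r_{j'})$. The right side of \eqref{eq:control} is non-decreasing in $r_{j'}$. So Lemma~\ref{lem:avg}(b) gives $u\le u+\overline\alpha_+(1-u)-\underline\alpha_-u$, which is the upper bound. The lower bound follows in the same way.
\end{proof}

\subsection{Construction of regression problems}\label{app:build}

Identify a model with its indicator vector $x\in\{0,1\}^p$. Call a polynomial $Q(x)$ of degree at most two \emph{regular} if it has a unique maximizer $f_Q(V)$ among the subsets of each $V$.

\begin{lemma}\label{lem:realize}
For every regular $Q$ there is a local model, with $\Sigma$ arbitrarily close to the identity, such that $f_C=f_Q$ with probability tending to one.
\end{lemma}

\begin{proof}
Take any local model, centre the data, and put $z=\Sigma\beta^0$. In probability, $\bs X^T\bs X/n\to\Sigma$, $\bs X^T\bs Y/\sqrt{n\lambda_n}\to z$ and $\mathrm{RSS}(\emptyset)/n\to1$. Hence $(\mathrm{RSS}(\emptyset)-\mathrm{RSS}(S))/\lambda_n\to z_S^T\Sigma_{SS}^{-1}z_S$. Since $\lambda_n/n\to0$,
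\begin{equation}\label{eq:limitcrit}
\big(C(S)-C(\emptyset)\big)/\lambda_n\longrightarrow z_S^T\Sigma_{SS}^{-1}z_S-|S| .
\end{equation}
Up to a constant, $Q(x)=h^Tx+\frac12x^TJx$ with $J$ symmetric and zero on the diagonal. Choose $\Sigma=I-\theta J/2$ and $z=\bs 1+\theta h/2$. The limit in \eqref{eq:limitcrit} is then $\theta Q(1_S)+O(\theta^2)$. There are finitely many models, so any small $\theta>0$ works.
\end{proof}

It remains to construct regular polynomials. We do so by \emph{attaching} new variables $x'$ to old variables $x$. Let $Q_1(x)$ be regular, and let $Q_2(x,x')$ be quadratic with $Q_2(x,\cdot)$ regular for each $x$. For small $\theta>0$, the polynomial $Q_1+\theta Q_2$ is regular. It is maximized by first maximizing $Q_1$, and then maximizing $Q_2$ for the resulting $x$. So for given $a$ and $b$, attaching variables does not affect the evolution of the old ones.

A \emph{gate} is a variable $j$ attached by $Q_2=x_jL(x)$, where $L$ is an affine function of the old variables without zeros on the cube. It is selected exactly when it is drawn and the selected old variables satisfy its \emph{condition} $L(x)>0$. Every strict or non-strict linear inequality on the cube can be written in this form.

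\begin{lemma}\label{lem:coin}
Let $i\ge0$ and $\eta=4^{-2^i}$. There is a regular polynomial in $6+i$ variables, one of which, $c$, satisfies $s_c^{(t)}\to\eta$ almost surely for all $a,b>0$.
\end{lemma}

We call $c$ an \emph{$\eta$-coin}. Different coins will use disjoint sets of variables, so that they are selected independently given the past.

\begin{proof}
Start with $3x_1x_2-x_1-x_2$. By Theorem~\ref{thm:pair}, $r_1$ and $r_2$ tend to a random limit $r_\infty\in(0,1)$. Attach gates $3$ and $4$, both with condition $x_1=1$. Then $\pi_3=\pi_4=r_1r_2$, so $r_3,r_4\to r_\infty^2$. Attach variables $5$ and $6$ by
\[
3x_5x_6+(2x_3-2x_4-1)(x_5+x_6).
\]
If $(x_3,x_4)=(1,0)$, each of them is selected whenever it is drawn. If $(x_3,x_4)=(0,1)$, neither is selected. Otherwise they are selected exactly when both are drawn. Thus \eqref{eq:control} holds with
\[
\alpha_+=r_1r_2r_3(1-r_4),\qquad\alpha_-=r_1r_2r_4(1-r_3).
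\]
Both tend to $r_\infty^4(1-r_\infty^2)>0$. Lemma~\ref{lem:control} gives $r_5,r_6\to1/2$, and so $\pi_5\to1/2$ and $s_5\to1/4$. Finally, if $c$ is an $\eta$-coin, then a gate with condition $x_c=1$ is an $\eta^2$-coin by Lemma~\ref{lem:avg}(b).
\end{proof}

\subsection{An oscillating problem}\label{app:ring}

Take three $\eta$-coins $c_0,c_1,c_2$ with $\eta\le1/256$. Indices $k$ are read modulo $3$. Add three groups $\cR_0,\cR_1,\cR_2$, each consisting of $32$ disjoint pairs of variables, and call their union $\cR$ the \emph{ring}. Write $j'$ for the partner of $j$, and $|x|_k=\sum_{j\in\cR_k}x_j$. Attach the ring by
\[
\sum_{k}\Big(8\sum_{\{j,j'\}\subset\cR_k}x_jx_{j'}+h_k|x|_k+\theta'|x|_k\big(1-2|x|_{k-1}\big)\Big),
\]
where $h_k=-2+2x_{c_k}-8x_{c_{k-1}}-x_{c_{k+1}}$ and $\theta'>0$ is so small that the last term only breaks ties. There are three cases for group $k$.
\begin{enumerate}
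\item If $c_{k-1}$ is selected, then $h_k\le-8$ and no variable of $\cR_k$ is selected.
\item If $c_{k-1}$ is not selected and $(x_{c_k},x_{c_{k+1}})\neq(1,0)$, then $h_k\in\{-1,-2,-3\}$. Exactly the completely drawn pairs of $\cR_k$ are selected.
\item If $c_k$ is the only selected coin, then $h_k=0$. The completely drawn pairs of $\cR_k$ are selected. Group $k+1$ is in case 1 and group $k-1$ is in case 2. So a variable of $\cR_k$ drawn without its partner contributes $\theta'(1-2|x|_{k-1})$. It is selected exactly when no pair of $\cR_{k-1}$ is completely drawn.
\end{enumerate}
In particular the maximizer is always unique. For $j\in\cR_k$, equation \eqref{eq:control} holds with
\[
\alpha_-=s_{c_{k-1}},\qquad
\alpha_+=s_{c_k}(1-s_{c_{k-1}})(1-s_{c_{k+1}})\prod_{\{i,i'\}\subset\cR_{k-1}}(1-r_ir_{i'}).
\]
Lemma~\ref{lem:control} gives first $\limsup r_j\le1/2$, and then $\liminf r_j\ge\underline r:=\frac12(3/4)^{32}$, for all $j\in\cR$. By the strong law for bounded martingale differences, $\nu_j^{(t)}=N_j^{(t)}/t$ differs from the Ces\`aro mean of $r_j$ by $o(1)$. So its accumulation points also lie in $[\underline r,1/2]$.

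Let $z^{(t)}=(A_j^{(t)}/t,N_j^{(t)}/t)_{j\in\cR}$ and $I^{(t+1)}=(\Delta A_j^{(t)},\Delta N_j^{(t)})_{j\in\cR}$. Then
\begin{equation}\label{eq:sa}
\Delta z^{(t)}=\frac{I^{(t+1)}-z^{(t)}}{t+1},\qquad
E[I^{(t+1)}\mid\cF^{(t)}]-z^{(t)}=W(z^{(t)},\bs s^{(t)}).
\end{equation}
Here $W$ is smooth where all $\nu_j>0$, and $\bs s=(s_{c_0},s_{c_1},s_{c_2})$ tends to $\bs s^*=(\eta,\eta,\eta)$. In the coordinates $(r,\nu)$, the equation $\dot z=W(z,\bs s^*)$ reads
\begin{equation}\label{eq:ode}
\dot r_j=\frac{r_j}{\nu_j}\big(r_{j'}-r_j+\eta F_j(r)\big),\qquad\dot\nu_j=r_j-\nu_j,
\end{equation}
where, for $j\in\cR_k$,
\[
F_j(r)=\Psi_{k-1}(r)(1-r_{j'})-r_{j'},\qquad
\Psi_k(r)=(1-\eta)^2\prod_{\{i,i'\}\subset\cR_k}(1-r_ir_{i'}).
\]

Put $\psi(u)=(1-\eta)^2(1-u^2)^{32}$ and $\varphi=\psi/(1+\psi)$. The function $\varphi$ is decreasing on $[0,1]$ and has a unique fixed point $u_*\le1/2$. This is also the only fixed point of the decreasing third iterate $\varphi^3$. Since $0.96^{32}>0.27$, we have $\psi(1/5)>1/4$, and so $u_*>1/5$. Let $z^*$ be the equilibrium of \eqref{eq:ode} with $r_j=\nu_j=u_*$ for all $j$.

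At $z^*$ the Jacobian of \eqref{eq:ode} is block triangular, and its $\nu$-block is minus the identity. Using $\psi(u_*)(1-u_*)=u_*$, we find that the $r$-block maps a vector $v$ to the vector with entries
\[
(1-\eta\mu_1)v_{j'}-v_j-\frac{\eta\mu_2}{64}\sum_{i\in\cR_{k-1}}v_i\quad(j\in\cR_k),
\qquad\mu_1=\frac1{1-u_*},\quad\mu_2=\frac{64u_*^2}{1-u_*^2}.
\]
On vectors with $v_{j'}=-v_j$ the eigenvalue is $-2+\eta\mu_1<0$. On vectors with $v_{j'}=v_j$ and zero group sums it is $-\eta\mu_1$. On vectors that are constant on groups, the eigenvalues are $-\eta(\mu_1+\mu_2\chi)$ with $\chi^3=1$. For the two non-real values of $\chi$,
\begin{equation}\label{eq:unstable}
-\operatorname{Re}(\mu_1+\mu_2\chi)=\frac{32u_*^2-u_*-1}{1-u_*^2}\ge0.08 .
\end{equation}
So $z^*$ is hyperbolic and unstable.

\begin{lemma}\label{lem:escape}
$P(z^{(t)}\to z^*)=0$.
\end{lemma}

\begin{proof}
Let $\cU$ be a small ball around $(z^*,\bs s^*)$. Let $E_{t_0}$ be the event that $z^{(t)}\to z^*$ and $(z^{(t)},\bs s^{(t)})\in\cU$ for all $t\ge t_0$. Given $\cF^{(t_0)}$, continue with two copies $z,\tilde z$ of the ring. They share the coins, and otherwise use independent draws. Each copy, together with the coins, has the law of the original process. The constants below do not depend on $t_0$.

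Let $D=z-\tilde z$, so that $D^{(t_0)}=0$, and let $\gamma=1/(t+1)$. While both copies are in $\cU$, equation \eqref{eq:sa} gives
\[
\Delta D=\gamma\,(H^{(t)}D+\xi).
\]
Here $H^{(t)}$ is adapted and is an average of values of $\partial_zW$ on $\cU$. The bounded martingale difference $\xi$ is the centred version of $I-\tilde I$.

We first show that the conditional covariance matrix of $\xi$ is uniformly positive definite. Given also the selected coins, $I$ and $\tilde I$ are independent. So it suffices to consider the covariance of $I$ given the selected coins, averaged over them. If no ring variable is drawn, then $I=0$. Suppose that $j\in\cR_k$ is the only ring variable drawn. Then $(\Delta A_j,\Delta N_j)$ equals $(0,1)$ if no coin is selected, and $(1,1)$ if only $c_k$ is selected. The other entries of $I$ vanish. These vectors span the whole space, and all these outcomes have probabilities bounded below on $\cU$. This proves the assertion.

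By Lyapunov's theorem, the unstable and stable subspaces of $\partial_zW(z^*,\bs s^*)$ carry positive definite quadratic forms $\Phi_u$ and $\Phi_s$ whose derivatives along the linearized flow are positive and negative definite, respectively. Extend them by the spectral projections. Put $\Phi=L\Phi_u-\Phi_s$, with $L$ so large that the conditional mean of $\Phi(\xi)$ is at least one. The derivative of $\Phi$ along the linearized flow is positive definite. After shrinking $\cU$, we therefore have $\nabla\Phi(D)\cdot H^{(t)}D\ge2c\|D\|^2$ for some $c>0$. Now
\[
\Delta\Phi(D)=\gamma\nabla\Phi(D)\cdot(H^{(t)}D+\xi)+\gamma^2\Phi(H^{(t)}D+\xi).
\]
Let $e_t$ be the conditional mean of this increment. For large $t$ and a constant $c'$, we obtain
\[
e_t\ge c\gamma\|D\|^2+\gamma^2,\qquad|\Delta\Phi|\le c'\gamma,\qquad(\Delta\Phi)^2\le c'\gamma e_t .
\]
The last two bounds follow from $\Delta\Phi=O(\gamma\|D\|+\gamma^2)$.

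Let $\kappa=1/(2c')$. Since $t_0\gamma\le1$ and $e^{-y}\le1-y+y^2$ for $|y|\le1$, the conditional mean of $\exp(-\kappa t_0\Delta\Phi)$ is at most $1-\kappa t_0e_t/2\le\exp(-\kappa t_0\gamma^2/2)$. Hence
\[
\exp\Big(-\kappa t_0\Phi(D^{(t)})+\frac{\kappa t_0}2\sum_{t_0\le i<t}\frac1{(i+1)^2}\Big),
\]
stopped when a copy leaves $\cU$, is a supermartingale starting at one. If $E_{t_0}$ occurs for both copies, its limit is at least $e^{\kappa/4}$. By Fatou's lemma this has conditional probability at most $e^{-\kappa/4}$. Therefore
\[
P(E_{t_0}\mid\cF^{(t_0)})\le(1+e^{-\kappa/4})/2<1\qquad\text{for all large }t_0 .
\]
Since $E_{t_1}\subseteq E_{t_0}$ for $t_1\le t_0$, L\'evy's zero-one law gives $P(E_{t_1})=0$ for every $t_1$. As $\bs s^{(t)}\to\bs s^*$ almost surely, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\eta=1/256$, so that $p=3\cdot8+192=216$. Suppose that $r^{(t)}$ converges. By Lemma~\ref{lem:control}, the limit has a common value $u_k$ on $\cR_k$, and $u_k=\varphi(u_{k-1})$. Hence $u_k=u_*$ for all $k$, and $z^{(t)}\to z^*$. By Lemma~\ref{lem:escape} this has probability zero. Lemma~\ref{lem:realize} completes the proof.
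\end{proof}

For part (b) we need the oscillation to be slow and of a definite size. Fix $j_0\in\cR_0$ and put $y^{(t)}=s_{j_0}^{(t)}$.

\begin{lemma}\label{lem:slow}
There are absolute constants $\delta,c,\eta_0>0$ such that for $\eta\le\eta_0$, almost surely,
\[
\limsup_t y^{(t)}-\liminf_t y^{(t)}\ge\delta
\]
and, for all $\Lambda>1$,
\[
\limsup_t\max_{t/\Lambda\le t'\le t}|y^{(t')}-y^{(t)}|\le c\,\eta\log\Lambda .
\]
\end{lemma}

\begin{proof}
Recursion \eqref{eq:sa} has steps $1/(t+1)$, bounded martingale noise and a bias tending to zero. It eventually stays in a compact set on which $W$ is Lipschitz. For such recursions the following holds almost surely \citep[Theorem~3.2 and Section~4]{Ben99}. Every sequence $t_i\to\infty$ has a subsequence along which $\tau\mapsto z^{(\lfloor t_ie^\tau\rfloor)}$ converges, locally uniformly on $\R$, to a solution of \eqref{eq:ode}.

Consider such a limit solution. It has $r_j,\nu_j\in[\underline r,1/2]$ at all times. Put $\omega=\sup_{\tau,j}|r_j(\tau)-u_*|$. All $O$-constants below are absolute. We repeatedly use the following consequence of the variation of constants formula:
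\begin{quote}
A solution of $\dot v=-\gamma(\tau)v+\phi(\tau)$ that is bounded on $\R$ satisfies $|v|\le\sup|\phi|/\gamma_0$, provided that $\gamma\ge\gamma_0>0$, or that $\gamma$ is a complex constant with $|\operatorname{Re}\gamma|\ge\gamma_0$.
\end{quote}

\emph{Step 1: reduction to three dimensions.} We have $F_j=O(\omega)$. The difference $v=r_j-r_{j'}$ satisfies
\[
\dot v=-(r_j/\nu_j+r_{j'}/\nu_{j'})\,v+O(\eta\omega),
\]
so $v=O(\eta\omega)$. Thus $\dot r_j=O(\eta\omega)$. Next, $v=r_j-\nu_j$ satisfies $\dot v=-v+\dot r_j$, so $r_j/\nu_j=1+O(\eta\omega)$. The mean $u=(r_j+r_{j'})/2$ of a pair in $\cR_k$ therefore satisfies
\[
\dot u=\eta\big(\Psi_{k-1}(r)(1-u)-u\big)+O(\eta^2\omega).
\]
The difference $v$ of two such means in the same group satisfies $\dot v=-\eta(1+\Psi_{k-1})v+O(\eta^2\omega)$, so it is $O(\eta\omega)$. Let $u_k$ be the mean of one fixed pair in $\cR_k$. Then $r_j=u_k+O(\eta\omega)$ for all $j\in\cR_k$, and
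\begin{equation}\label{eq:reduced}
\eta^{-1}\dot u_k=\big(1+\psi(u_{k-1})\big)\big(\varphi(u_{k-1})-u_k\big)+O(\eta\omega).
\end{equation}

\emph{Step 2: $\omega$ is zero or bounded below.} Linearize \eqref{eq:reduced} at $u_*$. The error is $O(\omega^2+\eta\omega)$. The matrix is circulant, hence unitarily diagonalizable, with eigenvalues $-\mu_1-\mu_2\chi$ for $\chi^3=1$. By \eqref{eq:unstable}, their real parts have modulus at least $0.08$. Hence $\omega=O(\omega^2+\eta\omega)$. For small $\eta$, either $\omega=0$ or $\omega$ exceeds a positive absolute constant.

\emph{Step 3: $u_0$ oscillates.} Let $\omega_0=\sup u_0-\inf u_0$ and $v=u_0(0)$. Apply \eqref{eq:reduced} for $k=1,2,0$ in turn. Up to errors $O(\omega_0+\eta\omega)$, this gives
\[
u_1=\varphi(v),\qquad u_2=\varphi^2(v),\qquad u_0=\varphi^3(v)
\]
at all times. As $\varphi^3$ is decreasing, $|v-u_*|\le|v-\varphi^3(v)|=O(\omega_0+\eta\omega)$. Hence $\omega=O(\omega_0+\eta\omega)$, and so $\omega=O(\omega_0)$ for small $\eta$.

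Along a limit solution, $y^{(t)}$ converges to
\[
y=r_{j_0}\big(r_{j_0'}+\eta F_{j_0}(r)\big)=u_0^2+O(\eta).
\]
By Lemma~\ref{lem:escape}, almost surely some limit solution has $\omega>0$. Steps 2 and 3, together with $u_0\ge\underline r$, then give the first claim. By Step 1, every limit solution has $\dot y=O(\eta)$, which gives the second.
\end{proof}

\subsection{Prescribing the limit set}\label{app:readout}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\eps'=\min(\eps/9,1/20)$. Take a finite $\eps'/3$-net of $\Gamma$ and join points at distance at most $\eps'$. This graph is connected because $\Gamma$ is. A closed walk through all its vertices gives a sequence $\gamma_0,\gamma_1,\dots$ in $\Gamma$, of some period $L$, that is $\eps'$-dense and has steps of length at most $\eps'$.

With the constants of Lemma~\ref{lem:slow}, choose the following in order.
\begin{itemize}
\item An integer $H$ such that $h=1/H$ satisfies $(L+2)h\le\delta$.
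\item A number $\Lambda$ with $\Lambda^{-1/3}\le\eps'h$, and an integer $M\ge3/(\eps'h^3)$.
\item A value $\eta\le\min(\eta_0,1/256)$ as in Lemma~\ref{lem:coin}, with $3c\,\eta\log\Lambda\le h/20$.
\item An integer $M'$ such that all atoms of the law $\mathrm{Bin}(M',1/4)$ are at most $\eps'$.
\item Integers $\kappa_{i,l}$, for $1\le i\le m$ and $0\le l\le H$, such that $P(\mathrm{Bin}(M',1/4)\le\kappa_{i,l})$ is within $\eps'$ of the $i$-th coordinate $\gamma_{l,i}$ of $\gamma_l$.
\end{itemize}
Start from the problem of Section~\ref{app:ring} and add a set $\mathcal C$ of $M'$ further $1/4$-coins. Then attach three layers of gates.

The first layer consists of a set $U$ of $M$ gates with condition $x_{j_0}=1$ and a set $U'$ of $M$ gates with condition $x_{j_0}=0$. Their success probabilities $\pi$ are $y$ and $1-y$, respectively. Define the affine function
\[
\hat y=\frac1M\sum_{j\in U}x_j+1-x_{j_0}-\frac1M\sum_{j\in U'}x_j .
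\]
If $j_0$ is selected, $\hat y$ is the fraction of $U$ that is drawn. Otherwise it is the fraction of $U'$ that is not drawn.

The second layer consists of gates $v_1,\dots,v_H$, where $v_k$ has condition $\hat y>kh$. The third layer consists of $m$ gates, which receive the labels $1,\dots,m$. Gate $i$ has condition
\begin{equation}\label{eq:output}
\sum_{j\in\mathcal C}x_j\le\kappa_{i,0}+\sum_{k=1}^H(\kappa_{i,k}-\kappa_{i,k-1})x_{v_k}.
\end{equation}
None of these choices depends on $q$ or $K$.

Fix a path on which Lemmas~\ref{lem:avg}, \ref{lem:coin} and~\ref{lem:slow} hold. Let $t$ be large, and let $l$ be an integer nearest to $y^{(t)}/h$. By Lemma~\ref{lem:slow}, $|y-lh|\le0.6h$ at all times in $[t/\Lambda^3,t]$. We apply Lemma~\ref{lem:avg}(b) once to each layer. The probabilities below refer to the next iteration, given the past.

At all times in $[t/\Lambda^2,t]$, the numbers $r_j$ for $j\in U$ and $1-r_j$ for $j\in U'$ are within $0.7h$ of $lh$. The draws in $U\cup U'$ are independent of the selection of $j_0$. So by Chebyshev's inequality, $|\hat y-lh|<h$ with probability at least $1-\eps'h$. In that case the condition of $v_k$ holds for $k<l$ and fails for $k>l$.

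Consequently, at all times in $[t/\Lambda,t]$, we have $r_{v_k}\ge1-3\eps'h$ for $k<l$. With probability at least $1-4\eps'$, the selected gates of the second layer are then $v_1,\dots,v_{l-1}$ and possibly $v_l$. In that case the right side of \eqref{eq:output} equals $\kappa_{i,l}$ or, if $l\ge1$, possibly $\kappa_{i,l-1}$. The left side is independent of the right side, and its law tends to $\mathrm{Bin}(M',1/4)$. Hence $|\pi_i-\gamma_{l,i}|\le6\eps'+o(1)$ throughout $[t/\Lambda,t]$. A last application of Lemma~\ref{lem:avg}(b) gives
\[
\max_{i\le m}|r_i^{(t)}-\gamma_{l,i}|\le8\eps' .
\]

Thus every point of $\mathcal L_m$ is within $8\eps'$ of $\Gamma$. Conversely, the increments of $y^{(t)}$ tend to zero, so its accumulation points fill an interval of length at least $\delta\ge(L+2)h$. Hence there are $L$ consecutive values of $l$, each of which occurs for infinitely many $t$. Every point of the periodic sequence is therefore within $8\eps'$ of $\mathcal L_m$, and every point of $\Gamma$ is within $9\eps'\le\eps$ of it. Lemma~\ref{lem:realize} provides the required local model.
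\end{proof}

\end{document}
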